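# Finite-time computation of almost-invariant sets of black-box systems: improved confidence bounds and simulation cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study almost-invariant outer approximations of the maximal invariant set of a Borel measurable discrete-time system, given an exact simulator and a compact constraint set. Let $q=(1-\epsilon)^N$. From $N$ uniformly sampled trajectories, Wang and Jungers obtain an $\epsilon$ almost-invariant set with failure probability at most $q/\epsilon$, or at most $q$ at a horizon $t^*$ that depends on infinite trajectories. We use finite trajectories only, and guarantee almost-invariance over any prescribed number $L$ of steps. A deterministic horizon no larger than $t^*$ fails with probability at most $q/(1-q)$. A randomized horizon no larger than $t^*+(r-1)L$ fails with probability at most $q/(r(1-q)^2)$, and no rule with these samples and this restriction beats $q/r$.

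We then count the simulator calls needed to construct a set at confidence $1-\beta$ and test one point for membership. For the iterates of the standard set recursion and small $\epsilon,\beta$, the optimal worst-case count has order $L\min\{(\epsilon\beta)^{-1},\epsilon^{-2}\ln(1/\beta)\}$. A different family of sets needs only $\mathcal O(L\epsilon^{-1}\ln(10/\beta))$ calls, which is optimal up to the logarithm among procedures whose output always contains the maximal invariant set.

## I. Introduction

A set of states is invariant when trajectories that start in it stay in it. Such sets certify that state constraints hold for all time, and the largest one inside the constraint set is a basic object in constrained control [2], [3].

Without a model, invariance must be inferred from simulations. Wang and Jungers [1] do this under measurability alone. They estimate a horizon $k$ at which the set $O_k$ of states that respect the constraints for $k$ steps is almost invariant, a notion adapted from [4]. Their first horizon is computable and fails with probability at most $(1-\epsilon)^N/\epsilon$. Their second removes the factor $1/\epsilon$, but it depends on infinite trajectories. They approximate it by a stopping heuristic that the bound does not cover.

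Later work has taken other directions. A given candidate set can be validated by sampling [5], [6]. The maximal invariant set can be approximated under Lipschitz assumptions, with dimension-dependent sample sizes [7]. Barrier functions yield a one-step guarantee when a sampled linear program succeeds [8]. In [9], a fitted level set receives an a posteriori finite-step guarantee from a holdout sample. To our knowledge, the bounds of [1] remain the best a priori ones for a method that assumes only measurability and always returns a superset of the maximal invariant set.

This paper improves those bounds in two ways.

1. We remove the factor $1/\epsilon$ using finite trajectories and extend the guarantee to several steps (Theorem 1). When $(1-\epsilon)^N<1/3$, one coin flip brings the bound strictly below $(1-\epsilon)^N$, and the leading constant is optimal for the permitted horizon (Theorem 2). A variant controls all numbers of steps at once (Theorem 3).
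2. We construct almost-invariant sets at a simulation cost linear in $1/\epsilon$ and logarithmic in $1/\beta$ (Theorem 4). When $\beta\le\epsilon$, every procedure that returns a set $O_k$ has worst-case cost at least quadratic in $1/\epsilon$ (Theorem 5). The linear dependence is necessary (Theorem 6).

The second bound of [1] also controls the volume distance to the maximal invariant set. We show that no terminating procedure can choose a horizon with that guarantee (Proposition 1).

Several ideas are borrowed. The disjointness argument in Lemma 1 was suggested by the bracketing injection of Greene and Kleitman [10]. Cutting orbits at sparse markers goes back to the Rokhlin lemma, and describing a global set by local queries resembles the partition oracles of [11]. Lemma 3 computes moments by counting subsets of an enlarged sample, as in [12]. Theorem 5 uses a change of measure, a standard device in bandit lower bounds.

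Section II recalls the setting. Section III treats the horizon estimates, and Section IV treats short trajectories and simulation cost. Section V evaluates the bounds numerically.

*Notation.* $\mathbb Z^+$ is the set of non-negative integers. Throughout, $N,L,r$ are positive integers, $\epsilon,\beta\in(0,1)$, and $q:=(1-\epsilon)^N$. The symbols $\Pr$ and $\mathbb E$ refer to the samples and to any internal randomness. Constants in $\mathcal O(\cdot)$ and $\Theta(\cdot)$ are absolute.

## II. Preliminaries

Consider the system
$$x(t+1)=f(x(t)),\qquad t\in\mathbb Z^+,$$
where $f:\mathbb R^n\to\mathbb R^n$ is Borel measurable, and write $\phi(t,x)$ for its solution from $x$. The constraint set $X$ is compact with positive volume, and $\mathbb P$ is the uniform probability measure on $X$. A *procedure* may use randomness and may evaluate $f$ exactly at adaptively chosen points. Each evaluation is a *call*.

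Let
$$O_k=\{x:\phi(t,x)\in X\text{ for }0\le t\le k\}.$$
The maximal invariant set is $O_\infty=\bigcap_kO_k$. For $x\in X$, put $\tau(x)=\sup\{k:x\in O_k\}$. We call $\{\tau=k\}=O_k\setminus O_{k+1}$ *layer $k$* and denote its measure by $S(k)$. Note that $\tau(\phi(t,x))=\tau(x)-t$ for $t\le\tau(x)$.

Let $\omega=(x_1,\dots,x_N)$ be i.i.d. with law $\mathbb P$, and let $\nu_\omega[a,b)$ count the sample points with $a\le\tau<b$. The two horizons of [1] are
$$\bar t=\min\{k:\nu_\omega[k,k+1)=0\},\qquad t^*=\min\{k:\nu_\omega[k,\infty)=0\}.$$
Theorems 1 and 2 of [1] state that
$$\Pr(S(\bar t)\ge\epsilon)\le q/\epsilon,\tag{1}$$
$$\Pr(S(t^*)\ge\epsilon)\le\Pr\big(\mathbb P(O_{t^*}\setminus O_\infty)\ge\epsilon\big)\le q.\tag{2}$$

A better analysis of $\bar t$ cannot remove the factor in (1). Suppose that $1/\epsilon$ is an integer and that each of the first $1/\epsilon$ layers has measure $\epsilon$. Then $S(\bar t)=\epsilon$ whenever one of them contains no sample point. By Bonferroni's inequality, this has probability at least $q/\epsilon-q^2/(2\epsilon^2)$.

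The last inequality in (2) cannot be achieved in finite time, even for smooth stable systems.

**Proposition 1.** *Let $X=[-1,1]$. Suppose that a procedure stops almost surely and returns some $k\in\mathbb Z^+$ for every $C^\infty$ system that is globally asymptotically stable at the origin. For every $\eta>0$, there is such a system with $\Pr(\mathbb P(O_k\setminus O_\infty)\ge3/16)\ge1-\eta$.*

**Proof of Proposition 1:** Take a smooth $\psi:\mathbb R\to[0,1]$ supported in $(1/4,5/4)$ and equal to 1 on $[1/2,1]$. Let $f_j(x)=x/2-3\psi(2^jx)$. Then $f_j(x)\le x/2$, with equality for $x\le0$ and near 0, so $f_j$ is globally asymptotically stable. Its layer $j$ contains $[5/8,1]$, which has measure $3/16$.

Run the procedure on $f(x)=x/2$. For large $j$, with probability at least $1-\eta$, it makes no call in $(0,2^{1-j})$ and returns $k\le j$. On this event it runs identically on $f_j$, for which $[5/8,1]\subseteq O_k\setminus O_\infty$. $\square$

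## III. Main results

### A. Almost-invariant sets

One-step almost-invariance says little about later steps, because $f$ can map a large set into the small exceptional set (see also [13]). We therefore work with a stronger property.

**Definition 1.** For a Borel set $Z\subseteq X$, let
$$\ell_L(Z)=\mathbb P\{x\in Z:\phi(t,x)\notin Z\text{ for some }1\le t\le L\}.$$
The set $Z$ is *$(\epsilon,L)$ almost-invariant* if $\ell_L(Z)\le\epsilon$.

For the sets $O_k$, we have
$$S_L(k):=\ell_L(O_k)=\mathbb P\{k\le\tau<k+L\}.$$
The case $L=1$ is the definition used in [1]. As $L\to\infty$, $S_L(k)$ increases to the quantity $\mathbb P(O_k\setminus O_\infty)$ in (2).

### B. Data-driven estimation of the horizon

For $\lambda>0$, define the penalized horizon
$$\hat t_\lambda(\omega)=\text{the largest minimizer over }k\in\mathbb Z^+\text{ of }\ \lambda k-\nu_\omega[0,k).\tag{3}$$
The objective vanishes at 0 and is positive for $k>N/\lambda$. Hence $\hat t_\lambda\le N/\lambda$, and trajectories of $\lfloor N/\lambda\rfloor$ steps determine it. The objective increases strictly from $t^*$ on, so $\hat t_\lambda\le t^*$.

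With $t=\hat t_\lambda(\omega)$, optimality gives
$$\nu_\omega[t,k)<\lambda(k-t)\quad\text{for }k>t,\tag{4}$$
$$\nu_\omega[k,t)\ge\lambda(t-k)\quad\text{for }k\le t.\tag{5}$$

The next lemma replaces the union bound behind (1). It couples the possible failures at different horizons so that they exclude one another.

**Lemma 1.** *Let $\lambda>0$ and $p\in(0,1)$, and let $w\ge1$ and $d\ge\lambda(4w-2)$ be integers. Put $s=\lceil d/2\rceil-1$ and assume $s+d\le N$. If $Y$ is binomial with parameters $N$ and $p$, then*
$$\Pr\big(S_w(\hat t_\lambda)\ge p\big)\le\frac{\Pr(Y\le s)}{\Pr(Y\ge s+d)}.$$

**Proof of Lemma 1:** Call $k$ bad if $S_w(k)\ge p$. There are finitely many bad indices, since $\sum_kS_w(k)\le w$. Let $k_1$ be the largest, and let $k_{j+1}$ be the largest bad index not exceeding $k_j-w$, for as long as one exists. The intervals $I_j=(k_j-w,k_j]$ cover all bad indices. Since $\mathbb P$ has no atoms, we can choose Borel sets
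$$B_j\subseteq\{k_j\le\tau<k_j+w\},\qquad\mathbb P(B_j)=p.$$

If $\hat t_\lambda\in I_j$, then by (4) the number of sample points in $B_j$ is less than $\lambda(2w-1)\le d/2$, and hence at most $s$. Let $\pi_j(c)$ be the probability that $\hat t_\lambda\in I_j$, given that exactly $c$ sample points lie in $B_j$. Then
$$\Pr\big(S_w(\hat t_\lambda)\ge p\big)\le\sum_{c=0}^s\Pr(Y=c)\sum_j\pi_j(c).$$
It remains to prove, for each $c\le s$, that
$$\sum_j\pi_j(c)\le1/\Pr(Y\ge s+d).\tag{6}$$

Take one infinite i.i.d. sequence $z_1,z_2,\dots$ with law $\mathbb P$. Let $\omega^j$ consist of its first $c$ terms in $B_j$ and its first $N-c$ terms outside $B_j$. Up to order, $\omega^j$ has the conditional law that defines $\pi_j(c)$. It is also independent of the sequence of indicators $(\mathbf 1_{B_j}(z_i))_{i\ge1}$.

Let $A_j$ be the event that $\hat t_\lambda(\omega^j)\in I_j$ and at least $c+d$ of $z_1,\dots,z_{N+d}$ lie in $B_j$. By independence,
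$$\Pr(A_j)\ge\pi_j(c)\Pr(Y\ge s+d).$$
On $A_j$, at most $N-c$ of the first $N+d$ terms lie outside $B_j$, so all those terms belong to $\omega^j$.

We claim that the events $A_j$ are disjoint. Suppose that $A_i$ and $A_j$ both occur, with $k_i<k_j$. Put $a=k_i+w$, $b=k_j+w$ and $C=\{a\le\tau<b\}$. Then $C$ contains $B_j$ and is disjoint from $B_i$.

Let $u$ of the first $N+d$ terms lie in $C$. These $u$ terms belong to $\omega^i$. The other $N+d-u$ terms belong to $\omega^j$, which has $N$ points. Therefore
$$\nu_{\omega^i}[a,b)\ge u,\qquad\nu_{\omega^j}[a,b)\le u-d.$$
Write $t_i=\hat t_\lambda(\omega^i)$ and $t_j=\hat t_\lambda(\omega^j)$. Since $a-2w+1\le t_i<a$, inequality (4) gives
$$u\le\nu_{\omega^i}[t_i,b)<\lambda(b-a+2w-1).$$
Since $b-2w+1\le t_j<b$, we also have
$$u-d\ge\nu_{\omega^j}[a,b)\ge\lambda(t_j-a)\ge\lambda(b-a-2w+1).$$
Here the middle inequality follows from (5) if $t_j\ge a$, and is trivial otherwise. Subtracting gives $d<\lambda(4w-2)$, a contradiction. Thus $\sum_j\Pr(A_j)\le1$, which proves (6). $\square$

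**Theorem 1.** *Let $f$ be Borel measurable and let $\lambda=1/(4L-2)$. The horizon $\hat t_\lambda$ is determined by $(4L-2)N$ steps of each of the $N$ trajectories, and $\hat t_\lambda\le t^*$. For every $\epsilon\in(0,1)$,*
$$\Pr\big(S_L(\hat t_\lambda)\ge\epsilon\big)\le\frac{q}{1-q}.$$

**Proof of Theorem 1:** The first two claims were shown after (3). For the bound, apply Lemma 1 with $w=L$, $p=\epsilon$, $d=1$ and $s=0$. $\square$

Confidence $1-\beta$ is therefore reached when $N\ge\ln(\beta/(1+\beta))/\ln(1-\epsilon)$. This sample size does not depend on $L$, and it avoids the term of order $\epsilon^{-1}\ln(1/\epsilon)$ required by (1).

### C. An improved bound

A short random shift lowers the failure probability further.

**Algorithm 1** (penalized horizon estimation)

*Input:* $N,L,r$. *Output:* a horizon $\tilde t$.

1. Draw $\omega$ and simulate each point for $(4rL-2)N$ steps, or until it leaves $X$.
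2. Compute $\hat t_\lambda$ from (3) with $\lambda=1/(4rL-2)$.
3. Draw $U$ uniformly from $\{0,\dots,r-1\}$ and return $\tilde t=\hat t_\lambda+UL$.

**Theorem 2.** *(i) For every Borel $f$, Algorithm 1 returns $\tilde t\le t^*+(r-1)L$, and*
$$\Pr\big(S_L(\tilde t)\ge\epsilon\big)\le\frac{q+q^2+\dots+q^r}{r(1-q)}\le\frac{q}{r(1-q)^2}.\tag{7}$$

*(ii) Consider any rule, possibly randomized, that sees only the $N$ sampled trajectories, for all time, and always returns $k\le t^*+(r-1)L$. There is a Borel $f$ for which $\Pr(S_L(k)\ge\epsilon)\ge q/r$.*

**Proof of Theorem 2:** (i) The $r$ numbers $S_L(\hat t_\lambda+uL)$, $0\le u<r$, sum to $S_{rL}(\hat t_\lambda)$. If at least $m$ of them are at least $\epsilon$, then
$$S_{rL}(\hat t_\lambda)\ge m\epsilon\ge1-(1-\epsilon)^m.$$
By Theorem 1 with $rL$ in place of $L$, this has probability at most $q^m/(1-q^m)\le q^m/(1-q)$. Summing over $1\le m\le r$ bounds the expected number of failing values of $U$. Dividing by $r$ gives (7).

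(ii) Fix a Borel set $A\subset X$ of measure $\epsilon$. For $1\le j\le r$, let $f_j$ be the identity outside $A$. Inside $A$, choose a chain of $jL-1$ distinct points, each mapped to the next and the last mapped outside $X$. Map the rest of $A$ to the first point of the chain, or outside $X$ if the chain is empty. Layer $jL-1$ of $f_j$ then has measure $\epsilon$.

With probability $q$, the sample misses $A$. In that case $t^*=0$ and the data do not depend on $j$, so the conditional law of $k$ is the same for all $j$ and is supported in $[0,rL)$. Some interval $[(j-1)L,jL)$ has conditional probability at least $1/r$. Under $f_j$, every $k$ in this interval has $S_L(k)\ge\epsilon$. $\square$

For $r=2$, the first bound in (7) is smaller than $q$ whenever $q<1/3$. With $L=1$, finite trajectories and at most one extra step of horizon thus improve the almost-invariance bound in (2). For every $r$, the upper and lower bounds differ by a factor of at most $(1-q)^{-2}$.

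A larger penalty shortens the trajectories, and Lemma 1 then controls escape over every time span.

**Theorem 3.** *Let $f$ be Borel measurable, $N\epsilon\ge5$ and $\lambda=N\epsilon/(12L)$. Then $\hat t_\lambda\le\min\{t^*,12L/\epsilon\}$, and trajectories of $\lfloor12L/\epsilon\rfloor$ steps determine it. With probability at least $1-3e^{-N\epsilon/2}$,*
$$S_{mL}(\hat t_\lambda)\le m\epsilon\quad\text{for all integers }m\ge1.$$

**Proof of Theorem 3:** The first claims follow from the remarks after (3). Put $\mu=N\epsilon$. Only values of $m$ with $m\epsilon<1$ can fail. For these, apply Lemma 1 with $w=mL$, $p=m\epsilon$ and $d=\lceil m\mu/3\rceil$. We have $\mathbb EY=m\mu$, $s<m\mu/6$ and $s+d-1<m\mu/2<N$.

The Chernoff bound $\Pr(Y\le\alpha\,\mathbb EY)\le e^{-(1-\alpha+\alpha\ln\alpha)\mathbb EY}$, with $\alpha=1/6$ and $\alpha=1/2$, gives
$$\Pr(Y\le s)\le e^{-m\mu/2},\qquad\Pr(Y<s+d)\le e^{-0.15m\mu}<1/2.$$
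The total failure probability is at most $\sum_{m\ge1}2e^{-m\mu/2}\le3e^{-\mu/2}$. $\square$

## IV. Set construction from short trajectories

Theorem 3 may use order $L\epsilon^{-2}\ln(1/\beta)$ calls. We now save a factor of order $1/\epsilon$ by cutting different orbits at different layers. The cuts are placed at random. The sample only serves to keep them away from states that a large volume reaches within $L-1$ steps, so trajectories of that length suffice.

### A. Inner and outer bounds

For $x\in X$, let
$$\Gamma(x)=\{\phi(t,x):0\le t\le\min(L-1,\tau(x))\}.$$
We order $\mathbb R^n$ lexicographically. The auxiliary set $D_0$ below is needed only in Corollary 1, and can otherwise be taken empty.

**Algorithm 2** (set construction by random markers)

*Input:* $N,L,\epsilon$, a fixed finite set $D_0\subset\mathbb R^n$, and integers $K\ge0$ and $H\ge6NL+|D_0|$. *Output:* a set $Z$.

1. Draw $\omega$ and store $D=D_0\cup\Gamma(x_1)\cup\dots\cup\Gamma(x_N)$. For $y\notin D$, let $g(y)$ be the number of points of $D$ that precede $y$.
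2. Draw and store independent Bernoulli variables $\xi_{g,k}$ of mean $\delta=\epsilon/(20L)$, for $0\le g\le|D_0|+NL$ and $K\le k<K+H$.
3. Independently, draw $T$ uniformly from $\{K+H,\dots,K+2H-1\}$.
4. Define
$$\mathcal M=\{y\in X\setminus D:K\le\tau(y)<K+H,\ \xi_{g(y),\tau(y)}=1\},$$
$$Z=O_T\cup\{x\in X:\phi(t,x)\in\mathcal M\text{ for some }0\le t\le\tau(x)\}.$$

We call the level sets of $g$ the *gaps* of $D$. Each gap is an interval of the order and contains no point of $D$.

Like $O_k$, the set $Z$ is implicit. To test a point $x$, simulate it for $T$ steps, and accept if it stays in $X$. Otherwise $\tau$ is now known along its orbit, and the stored marks decide membership.

**Lemma 2.** *The set $Z$ satisfies $O_{K+2H}\subseteq Z\subseteq O_K$ and $\ell_L(Z)\le\mathbb P(V_1)+\mathbb P(V_2)$, where*
$$V_1=\{x\in X:\Gamma(x)\cap\mathcal M\ne\emptyset\},$$
$$V_2=\{x\in X:T\le\tau(x)<T+L,\ \phi(t,x)\notin\mathcal M\text{ for all }t\le\tau(x)\}.$$

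**Proof of Lemma 2:** The inclusions hold because $K\le T<K+2H$ and $\mathcal M\subseteq O_K$. Now let $x\in Z\setminus(V_1\cup V_2)$. If $\phi(u,x)\in\mathcal M$ for some $u\le\tau(x)$, then $u\ge L$, so $\phi(t,x)\in Z$ for all $t\le L$. Otherwise $x\in O_T$, and $x\notin V_2$ forces $\tau(x)\ge T+L$. Then $\phi(t,x)\in O_T$ for all $t\le L$. $\square$

### B. Computing the bound

The main step is to control $\mathbb P(V_1)$ when $f$ may collapse sets of positive volume to points.

**Lemma 3.** *For every $c\in\mathbb Z^+$,*
$$\mathbb E\big[\mathbb P(V_1)^c\big]\le\binom{N+c}{c}^{-1}2^c\,e^{2(N+c)L\delta}.$$

**Proof of Lemma 3:** The case $c=0$ is trivial. For $c\ge1$, draw $N+c$ i.i.d. points $x_i$. For each set $G$ of $c$ indices, construct $D_G$, $g_G$ and $\mathcal M_G$ from the $N$ points whose indices are outside $G$. Let $E_G$ be the event that $\Gamma(x_i)$ meets $\mathcal M_G$ for every $i\in G$. By symmetry,
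$$\binom{N+c}{c}\mathbb E\big[\mathbb P(V_1)^c\big]=\sum_G\Pr(E_G).\tag{8}$$
We bound the right side conditionally on all $N+c$ points.

A *witness* for $G$ is a nonempty set $W$ of pairs $(i,y)$ with the following properties:

- The indices $i$ are distinct elements of $G$, and each pair has $y\in\Gamma(x_i)\setminus D_G$ and $K\le\tau(y)<K+H$.
- The labels $(g_G(y),\tau(y))$ of the pairs are distinct.
- For each $j\in G$, the set $\Gamma(x_j)$ meets a gap of $D_G$ that contains a point $y$ of $W$.

These properties do not involve $\xi$. If $E_G$ occurs, choose a point of $\Gamma(x_i)\cap\mathcal M_G$ for every $i\in G$, and keep one pair for each label that appears. This gives a witness whose labels all have $\xi=1$. A fixed witness of size $s$ has this property with probability $\delta^s$.

There are at most $((N+c)L)^s/s!$ candidates $W$ of size $s$. We claim that each is a witness for at most $2^{c+s}$ sets $G$.

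For each point $y$ of $W$, form two lists. The first contains the indices $j$ for which $\Gamma(x_j)$ has a point at or after $y$, sorted increasingly by the first such point. The second contains those for which $\Gamma(x_j)$ has a point at or before $y$, sorted decreasingly by the last such point. Ties are broken by index. These $2s$ lists do not depend on $G$.

Suppose that $W$ is a witness for $G$. The gap containing $y$ is an interval, so the indices $j$ for which $\Gamma(x_j)$ meets it on a given side of $y$ form an initial segment of the corresponding list. All these indices lie in $G$, because the gap avoids $D_G$. By the third property, $G$ is exactly the union of the $2s$ initial segments.

Start with the $s$ indices of $W$, process the segments in a fixed order, and record how many new indices each contributes. These counts determine $G$, since the new indices are always the first ones of the list not yet collected. The counts are $2s$ non-negative integers with sum $c-s$. There are $\binom{c+s-1}{2s-1}\le2^{c+s}$ possibilities, which proves the claim.

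The right side of (8) is therefore at most
$$\sum_{s=1}^c\frac{((N+c)L)^s}{s!}\,2^{c+s}\delta^s\le2^ce^{2(N+c)L\delta}.\qquad\square$$

**Theorem 4.** *For every Borel $f$, Algorithm 2 makes at most $N(L-1)$ calls, and each membership test makes at most $K+2H$ calls. Its output always satisfies $O_\infty\subseteq Z\subseteq O_K$, and*
$$\Pr\big(\ell_L(Z)\ge\epsilon\big)\le10\,e^{-N\epsilon/4}.$$

**Proof of Theorem 4:** Only the probability bound remains. Put $\mu=N\epsilon$. We may assume $\mu\ge4/3$, as the bound is trivial otherwise. Using Lemma 3, $\binom{N+c}{c}\ge N^c/c!$ and $2L\delta=\epsilon/10$, we obtain
$$\mathbb E\,e^{2N\mathbb P(V_1)/5}\le e^{\mu/10}\sum_{c\ge0}\Big(\tfrac45e^{1/10}\Big)^c\le9e^{\mu/10}.$$
Markov's inequality gives $\Pr(\mathbb P(V_1)\ge7\epsilon/8)\le9e^{-\mu/4}$.

Next, fix the sample and a point $x$ with $K+H\le\tau(x)<\infty$. No other point can lie in $V_2$. Before leaving $X$, the orbit of $x$ visits each of the layers $K,\dots,K+H-1$ once. At least $H-|D|\ge5NL$ of these states lie outside $D$. Their marks are independent, because their layers differ. Independently, $T\le\tau(x)<T+L$ has probability at most $L/H$. By Fubini's theorem,
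$$\mathbb E\,\mathbb P(V_2)\le\frac LH(1-\delta)^{5NL}\le\frac{e^{-\mu/4}}{6N}.$$
Hence $\Pr(\mathbb P(V_2)\ge\epsilon/8)\le\frac4{3\mu}e^{-\mu/4}\le e^{-\mu/4}$. Lemma 2 completes the proof. $\square$

It suffices to take $N=\lceil4\epsilon^{-1}\ln(10/\beta)\rceil$ and $H=6NL$. For $L=1$, the construction makes no call at all, and simulation is needed only for membership tests. Since $\bar t\le N$, the choice $K=N$ gives $O_\infty\subseteq Z\subseteq O_{\bar t}$. The set is then at least as close to $O_\infty$ as the set in (1) for the same sample.

An extra logarithmic factor again covers all time spans.

**Corollary 1.** *Let $J=\lceil\log_2(1/\epsilon)\rceil$, $N\ge1/\epsilon$ and $K\in\mathbb Z^+$. For every Borel $f$, at most $2JNL$ calls produce a set $O_\infty\subseteq Z\subseteq O_K$ whose membership test uses at most $K+24JNL$ calls. With probability at least $1-10Je^{-N\epsilon/4}$, it satisfies $\ell_{mL}(Z)\le2m\epsilon$ for all integers $m\ge1$.*

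**Proof of Corollary 1:** For $0\le j<J$, put $N_j=\lceil N/2^j\rceil$, $L_j=2^jL$ and $\epsilon_j=2^j\epsilon$. Then $N_jL_j\le2NL$, $N_j\epsilon_j\ge N\epsilon$ and $\epsilon_j/(20L_j)=\delta$. Perform Step 1 independently for each pair $(N_j,L_j)$, let $D$ be the union of the stored sets, and perform Steps 2–4 once, for $0\le g\le|D|$, with $H=12JNL$.

For each $j$, condition on the other batches and treat their states as $D_0$. Theorem 4 and a union bound give $\ell_{L_j}(Z)\le\epsilon_j$ for all $j<J$, with the stated probability. This inequality is trivial for $j\ge J$. Given $m$, choose $j$ with $m\le2^j<2m$. $\square$

### C. Simulation cost

A procedure has *cost* at most $Q$ if constructing its set and testing any one point never take more than $Q$ calls in total. A test for $O_k$ is charged $k$ calls. The test must be counted, since a very large random horizon can be returned without any simulation.

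With $K=0$, Theorem 4 gives cost at most
$$13L\big\lceil4\epsilon^{-1}\ln(10/\beta)\big\rceil.\tag{9}$$
We now determine what is possible with the sets $O_k$.

**Theorem 5.** *Let $X=[-1,1]$, $\epsilon\le1/300$ and $\beta\le1/8$. Consider procedures that return a set $O_k$ which, for every Borel $f$, is $(\epsilon,L)$ almost-invariant with probability at least $1-\beta$. Their least cost is*
$$\Theta\Big(L\min\Big\{\frac1{\epsilon\beta},\ \frac{\ln(1/\beta)}{\epsilon^2}\Big\}\Big).$$
*The upper bound holds for every $X$. The lower bound holds even if $f$ is known to be $C^\infty$ and globally asymptotically stable.*

**Proof of Theorem 5:** Fewer than $1/\epsilon$ indices $j$ have $S_L(jL)>\epsilon$. Returning $k=jL$ with $j$ uniform on $\{0,\dots,\lceil1/(\epsilon\beta)\rceil-1\}$ therefore attains the first term. Theorem 3 with $N=\lceil2\epsilon^{-1}\ln(3/\beta)\rceil$ attains the second.

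For the lower bound, take a procedure of cost $Q$. By truncation, we may assume that it makes at most $Q$ calls and returns $k\le Q$ whatever answers it receives. Put
$$m=\lfloor Q/L\rfloor+1,\qquad h=\lfloor1/(100\epsilon)\rfloor\ge3,\qquad p=1/(12h),$$
and let $\hat b=\lfloor k/L\rfloor+1\le m$.

*Step 1: a family of systems.* Fix large integers $M$ and $R$. Choose disjoint open intervals $I_{i,d}$, indexed by a track $1\le i\le M$ and a depth $0\le d<mL$. Those of depth 0 have length $1/(2M)$ and lie in $(1/2,1)$. The others lie in $(1/4,1/2)$, with deeper intervals to the left of shallower ones.

All bumps below are smooth and take values in $[0,1]$. Let $\psi_{i,0}$ be a bump supported in $I_{i,0}$ and equal to 1 on its middle half. For $d\ge1$, cut $I_{i,d}$ into $R$ equal pieces and choose one uniformly and independently. Let $y_{i,d}$ be its center, and let $\psi_{i,d}$ be a bump of fixed shape supported in that piece, with $\psi_{i,d}(y_{i,d})=1$. Set $y_{i,mL}=0$.

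Given labels $b_i\in\{1,\dots,m,\infty\}$, define
$$f=\sum_{i,d}v_{i,d}\,\psi_{i,d},\qquad v_{i,d}=\begin{cases}-2&\text{if }d=b_iL-1,\\ y_{i,d+1}&\text{otherwise.}\end{cases}$$
This map is smooth and vanishes outside the intervals, in particular near 0. It sends each point of an interval to a deeper interval or outside all intervals. Every orbit thus reaches 0, and the system is globally asymptotically stable. If $b_i<\infty$, the middle half of $I_{i,0}$, which has measure $1/(8M)$, lies in layer $b_iL-1$.

*Step 2: random labels.* Draw $B\subseteq\{1,\dots,m\}$ by including each $b$ independently with probability
$$\rho_b=\min\{1,\ h^2/b^2+h/m\},$$
and condition on $|B|\le6h$. Since $\sum_b\rho_b\le3h$, Markov's inequality gives $\Pr(|B|<6h)\ge1/2$, both before and after conditioning.

Given $B$, the labels are i.i.d. They take each value in $B$ with probability $p$, and the value $\infty$ otherwise. We have $p/8>\epsilon$. By the law of large numbers, with probability tending to 1 as $M\to\infty$, every layer $bL-1$ with $b\in B$ has measure greater than $\epsilon$. In that case $\hat b\in B$ implies $S_L(k)>\epsilon$.

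*Step 3: what the calls reveal.* Replace the simulator by the following one. Initially only the intervals of depth 0 are unlocked. A call in an unlocked interval $I_{i,d}$ is answered correctly, and it unlocks $I_{i,d+1}$, if this exists, unless $d=b_iL-1$. Every other call is answered by 0.

Given the labels and the previous answers, the chosen piece of a locked interval is uniform. Each answer is therefore wrong with probability at most $1/R$, and the two runs differ with probability at most $Q/R$. Writing $\pi$ for the probability that $\hat b\in B$ in the modified run, we get
$$\pi\le\beta+Q/R+o(1)\qquad(M\to\infty).\tag{10}$$

Fix the chosen pieces and the randomness of the procedure. The modified run depends on the labels only through at most $Q$ questions "is $b_iL-1=d$?", asked on each track in the order $d=0,1,2,\dots$. The transcript $\sigma$ of these questions and answers determines $\hat b$. For each track it either identifies $b_i$, or says exactly that $b_i>e_i$ for some integer $e_i\ge0$, where $\sum_ie_i\le Q/L\le m$. Thus
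$$\Pr(\sigma\mid B)=\prod_{i\text{ identified}}p\,\mathbf 1_B(b_i)\prod_{i\text{ not identified}}\big(1-p\,|B\cap[1,e_i]|\big).$$

*Step 4: change of measure.* Take a pair $(B,\sigma)$ of positive probability with $|B|<6h$ and $b:=\hat b\notin B$. Then $\rho_b<1$, so $b>h$. Adding $b$ to $B$ multiplies its prior probability by at least $\rho_b$. It changes at most $m/b$ factors of the likelihood, each by a ratio of at least $1-2p\ge e^{-1/(3h)}$. The joint probability is therefore multiplied by at least
$$(h^2/b^2+h/m)\,e^{-m/(3hb)}.$$
If $b\ge m/h$, this is at least $h/(2m)$. If $h<b<m/h$, it is at least $u^{-2}e^{-u/3}\ge e^{-2u}$, where $u=m/h^2$. In both cases it is at least
$$\gamma:=\min\{h/(2m),\ e^{-2m/h^2}\}\le1.$$

The map $(B,\sigma)\mapsto(B\cup\{\hat b\},\sigma)$ is injective on these pairs. Summing over them and averaging over the fixed randomness gives $\pi\ge\gamma(1/2-\pi)$, so $\pi\ge\gamma/4$. Letting $M,R\to\infty$ in (10) yields $\beta\ge\gamma/4$, that is,
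$$m\ge\min\Big\{\frac h{8\beta},\ \frac{h^2}2\ln\frac1{4\beta}\Big\}\ge3.$$
The claim follows from $Q\ge L(m-1)\ge Lm/2$, $h\ge1/(200\epsilon)$ and $\ln\frac1{4\beta}\ge\frac13\ln\frac1\beta$. $\square$

For example, when $\beta=\epsilon^2$, the sets $O_k$ require cost of order $L\epsilon^{-2}\ln(1/\epsilon)$, while (9) has order $L\epsilon^{-1}\ln(1/\epsilon)$. Other outer approximations can gain at most the remaining logarithm.

**Theorem 6.** *Let $X=[-1,1]$. Suppose that, for every Borel $f$, a procedure of cost $Q$ always returns a Borel set with $O_\infty\subseteq Z\subseteq X$, and that $\ell_L(Z)\le\epsilon$ with positive probability. Then $Q\ge L(1/\epsilon-1)$.*

**Proof of Theorem 6:** Take $f(x)=x-\eta$ with $\eta=2/(Q+L)$, and fix the internal randomness. Let $x\in O_Q=[1-L\eta,1]$. One of the $Q+1$ states $\phi(0,x),\dots,\phi(Q,x)$ is called neither in the construction nor in the test of $x$. Making it a fixed point leaves the run unchanged and puts $x$ in the maximal invariant set. So $x$ is accepted, and $O_Q\subseteq Z$.

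For $z\in(1-\eta,1]$, the first $L$ states of its orbit lie in $Z$, and the orbit eventually leaves $Z$. The $L$ states just before its first exit lie in $Z$ and leave it within $L$ steps. The translates of $(1-\eta,1]$ by multiples of $\eta$ are disjoint. Integrating over $z$ gives $\ell_L(Z)\ge L\eta/2=L/(Q+L)$, and the claim follows. $\square$

## V. Numerical example

We evaluate the bounds for $L=1$ at the parameters used in [1], namely $\epsilon=10^{-3}$ and $\beta=0.05$. The entries come from the formulas above, not from simulations.

| Rule | Sufficient $N$ | Steps per trajectory, at most | Returned horizon, at most |
|---|---|---|---|
| [1, Theorem 1] | 9899 | $N+1$ | $t^*$ |
| [1, Theorem 2] | 2995 | unbounded | $t^*$ |
| Theorem 1 | 3043 | $2N$ | $t^*$ |
| Theorem 2, $r=2$ | 2471 | $6N$ | $t^*+1$ |
| Theorem 2, $r=10$ | 1317 | $38N$ | $t^*+9$ |

When $t^*$ is very small, $\bar t$ stops early and can use far fewer calls than Algorithm 1. The Appendix gives a rule for this case. With $r=2$ it needs 2397 trajectories, of at most 43 steps each whenever $t^*\le3$.

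## VI. Conclusions

For Borel measurable black-box systems, finite trajectories suffice to remove the factor $1/\epsilon$ from the computable bound of [1]. With a short random shift, they also improve its infinite-trajectory almost-invariance bound when $q<1/3$. Both results hold over any prescribed number of steps. At high confidence, replacing the sets $O_k$ by randomly cut sets reduces the worst-case simulation cost from quadratic to linear in $1/\epsilon$, up to logarithms.

The sets remain implicit, and the constants in Theorem 4 are not optimized. We leave open whether the factor $\ln(1/\beta)$ between (9) and Theorem 6 is necessary.

## Appendix: An alternative rule with early stopping

This rule adapts the error-spending idea of sequential testing [14]. Call $\{jL\le\tau<(j+1)L\}$ *block $j$*, and call it occupied if it contains a sample point. Let $\kappa_j$ be the number of occupied blocks before block $j$, and put $\alpha_i=1/(r(i+1)(i+2))$.

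Draw $U$ uniformly from $(0,1)$ and inspect the blocks in order. Each empty block $j$ adds $\alpha_{\kappa_j}$ to a counter that starts at 0. Return $k=jL$ as soon as the counter exceeds $U$.

**Proposition 2.** *For every Borel $f$, this rule satisfies $\Pr(S_L(k)\ge\epsilon)\le q/(r(1-q))$. It simulates each trajectory for at most $L(\kappa+r(\kappa+1)(\kappa+2))$ steps, where $\kappa\le\min\{N,\lceil t^*/L\rceil\}$ is the total number of occupied blocks.*

**Proof of Proposition 2:** The counter reaches 1 after at most $1/\alpha_\kappa$ empty blocks, which gives the length bound.

Let $E_j$ be the event that block $j$ is empty. Given the sample, the rule returns $jL$ with probability at most $\alpha_{\kappa_j}\mathbf 1_{E_j}$. Given that block $j$ contains $c$ points, the other $N-c$ are i.i.d. on its complement. The conditional mean of $\alpha_{\kappa_j}$ is therefore non-decreasing in $c$. If $S_L(jL)\ge\epsilon$, then $\Pr(E_j)\le q$, and so
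$$\mathbb E[\alpha_{\kappa_j}\mathbf 1_{E_j}]\le\frac q{1-q}\,\mathbb E[\alpha_{\kappa_j}(1-\mathbf 1_{E_j})].$$
Distinct occupied blocks have distinct values of $\kappa_j$, and $\sum_{i\ge0}\alpha_i=1/r$. Summing over these $j$ proves the bound. $\square$
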